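# Nearly tight memory bounds for objective-blind separation of the odd cycle inequalities in the cut loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

One can optimize over the odd cycle polytope of a graph with an extended formulation or with the cut loop, which alternates between solving a linear program and adding violated odd cycle inequalities. We consider separation routines that see the graph and the current LP optimum, but not the objective. How many bits must such a routine carry from one call to the next if the loop is to stop after polynomially many rounds for all vertex weights? For graphs with $n$ vertices, the answer is $n$ up to polylogarithmic factors. With polynomially many cuts per round, $\Omega(n/\log n)$ bits are necessary, even for randomized routines with unlimited running time on sparse $t$-perfect graphs. If ties between LP optima are broken lexicographically, $O(n\log^2 n)$ bits suffice for a deterministic polynomial time routine that returns one violated inequality per call.

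*Keywords:* Stable set, Odd cycle inequalities, Separation algorithm, Cutting plane method, Extended formulation, Memory

## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph with $V=\{1,\dots,n\}$, with $m$ edges and without isolated vertices. The incidence vectors of its stable sets satisfy

$$x_i\ge 0\qquad \forall i\in V, \tag{1}$$

$$x_i+x_j\le 1\qquad \forall ij\in E, \tag{2}$$

$$\sum_{i\in C}x_i\le \frac{|C|-1}{2}\qquad \forall \text{ odd cycles } C. \tag{3}$$

Inequalities (1) and (2) define the polytope $P^E(G)$. Together with (3) they define the *odd cycle polytope* $P^{OC}(G)$. If the latter is integral, $G$ is called *$t$-perfect*.

The inequalities (3) can be separated by shortest path computations, see Grötschel et al. [9]. Yannakakis [15] turned these computations into an extended formulation with $O(mn)$ inequalities, and de Vries and Perscheid [6] gave a smaller one. The usual alternative is the *cut loop*: optimize over $P^E(G)$, add violated odd cycle inequalities, and repeat.

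Polynomial time separation does not by itself bound the number of rounds of this loop. Dadush et al. [5] point out the lack of general convergence guarantees, and the analogous method of Kelley is exponential on a particular convex function [14, Section 3.3.2]. Chandrasekaran et al. [3] obtain a polynomial bound for perfect matchings and ask for such results for other combinatorial polytopes. Their cuts are selected by means of dual solutions, hence of the objective. Clarkson's algorithm [4] selects constraints without looking at the objective, but it keeps a weight for every constraint, which depends on all earlier optima.

The input of the separation problem consists only of the graph and a point. We ask how much a separation routine has to remember in addition to make the cut loop polynomial. We prove the following for routines that do not see the objective.

- If LP ties are broken lexicographically, a polynomial time routine with $O(n\log^2 n)$ bits of memory and one cut per call achieves polynomially many rounds on every graph and for every objective (Theorem 4.3).
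- Polynomially many rounds for every objective, with polynomially many cuts per round, require $\Omega(n/\log n)$ bits in the worst case. With $n^{1-\alpha}$ bits, $2^{\Omega(n^{\alpha/2})}$ rounds can be necessary (Corollary 5.6).

The threshold is thus, up to polylogarithmic factors, the space needed to write down one odd cycle inequality. We know of no published bounds of this kind. Memory lower bounds in convex optimization, such as those of Marsden et al. [13] and Yu and Blanchard [16], concern an optimizer with small memory that queries an unknown function or set. Here the polytope is known, and the linear program keeps all cuts.

Section 2 fixes the model. Section 3 shows that points of $P^{OC}(G)$ have short codes, which Section 4 uses for the upper bound. Section 5 contains the lower bound.

## 2. Separation routines and the cut loop

For a set $\mathcal C$ of odd cycles, let $P_{\mathcal C}$ consist of the points of $P^E(G)$ that satisfy (3) for all $C\in\mathcal C$. The *denominator* of a rational vector is the least common denominator of its entries. By Cramer's rule, every vertex of $P_{\mathcal C}\subseteq[0,1]^n$ has denominator at most $n!$. We write $\log$ for $\log_2$ and $[i]$ for $\{1,\dots,i\}$.

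**Definition 2.1.** *A $(K,s)$-routine for $G$ consists of an initial state $\mu_0\in\{0,1\}^s$ and a map. The map receives a state $\mu\in\{0,1\}^s$ and a rational point $\bar x\in P^E(G)\setminus P^{OC}(G)$. It returns a new state and at most $K$ odd cycles, at least one of whose inequalities is violated by $\bar x$.*

The map may depend on $G$ in any way. Only the state counts as memory, not the work space used within a call.

Given $c\in\mathbb R^n$, the *cut loop* starts with $\mathcal C=\emptyset$. It computes the lexicographically largest maximizer $\bar x$ of $c^Tx$ over $P_{\mathcal C}$ and stops if $\bar x\in P^{OC}(G)$. Otherwise it calls the routine, adds the returned cycles to $\mathcal C$, and repeats. Each call is one *round*. A routine with access to $c$ could simply return the cycles of an optimal basis, which is why we withhold $c$.

Give each edge $ij$ the weight $w_{ij}(x)=1-x_i-x_j$. Then (3) says that every odd cycle has weight at least 1. The product $G\times K_2$ has vertex set $V\times\{0,1\}$ and, for each $ij\in E$, the edges $\{(i,0),(j,1)\}$ and $\{(i,1),(j,0)\}$ of weight $w_{ij}(x)$. Odd closed walks through $i$ in $G$ correspond to walks from $(i,0)$ to $(i,1)$. For $x\in P^{OC}(G)$ they have weight at least 1, since the edge weights are nonnegative and every odd closed walk contains an odd cycle.

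De Vries and Perscheid [6, Theorem 4.4] show that $P^{OC}(G)$ is the projection onto $x$ of the polyhedron given by (1) and

$$g_{ii}=0,\qquad f_{ii}\ge 1,\qquad f_{ij}\le g_{ik}+w_{kj}(x),\qquad g_{ij}\le f_{ik}+w_{kj}(x) \tag{4}$$

for all $i\in V$ and all ordered pairs $(k,j)$ with $kj\in E$.

## 3. Short codes for points of the odd cycle polytope

Our routine will remember a single point of $P^{OC}(G)$. This point can be exponentially close to the boundary, so rounding its coordinates to few bits is too crude. We need a code that preserves every slack up to a small *relative* error.

We first treat an explicit list of affine functions, using the barycentric spanners of Awerbuch and Kleinberg [1]. In this section $B\ge1$ is an integer and $0<\varepsilon<1$ is rational.

**Lemma 3.1.** *Let $a_1,\dots,a_M$ be affine functions on $\mathbb R^n$ with integer coefficients of absolute value at most $2n$, among them the coordinate functions. Let $z\in[0,1]^n$ have denominator at most $2^B$. There is a string of $O(n\log(nMB/\varepsilon))$ bits which, together with the list of functions, determines a point $z'$ with*

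$$|a_j(z')-a_j(z)|\le\varepsilon\,|a_j(z)|\qquad\forall j\in[M].$$

*The denominator of $z'$ is at most $2^B(n/\varepsilon)^{O(n)}$. Encoding and decoding take polynomial time.*

*Proof.* Let $\ell_j$ be the linear part of $a_j$. Let $U$ be the common kernel of all $\ell_j$ with $a_j(z)=0$, and choose a set $J_0$ of $n-\dim U$ such indices that already define $U$.

The restrictions to $U$ of the functions $\ell_j/a_j(z)$ with $a_j(z)\ne0$ span the dual space of $U$. Choose a basis among them. While one of the functions has a coefficient of absolute value greater than 2 in this basis, exchange it for the corresponding basis element. Each exchange at least doubles the absolute value of the determinant, so there are polynomially many exchanges. Let $J_1$ index the final basis.

For $j\in J_1$, round $a_j(z)$ to a binary floating point number $\alpha_j$ with relative error at most $\varepsilon/(2n)$. Since $2^{-B}\le|a_j(z)|\le 2n(n+1)$, this takes $O(\log(nB/\varepsilon))$ bits. Put $\alpha_j=0$ for $j\in J_0$. The string lists the $n$ pairs $(j,\alpha_j)$, and $z'$ is the unique solution of the equations $a_j(z')=\alpha_j$ for $j\in J_0\cup J_1$.

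Then $z'-z\in U$, which settles the functions that vanish at $z$. For $j\in J_1$ we have $|\ell_j(z'-z)/a_j(z)|\le\varepsilon/(2n)$. For any other $j$ with $a_j(z)\neq0$, the quotient is a combination of at most $n$ of these numbers with coefficients in $[-2,2]$, so its absolute value is at most $\varepsilon$. Finally, the $\alpha_j$ have a common denominator $O(2^Bn/\varepsilon)$, and Cramer's rule bounds the denominator of $z'$. $\square$

Applied directly to the exponentially many inequalities (3), the lemma gives only a quadratic bound. We avoid this by halving walks, an idea that also underlies Gusfield's bound for parametric shortest paths [10].

**Theorem 3.2.** *Let $z\in P^{OC}(G)$ have denominator at most $2^B$. There is a string of $O(n\log n\cdot\log(nB/\varepsilon))$ bits which, together with $G$, determines a point $z'$ such that the slack $a$ of every inequality (1)–(3) satisfies*

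$$(1-\varepsilon)\,a(z)\le a(z')\le(1+\varepsilon)\,a(z). \tag{5}$$

*The denominator of $z'$ is at most $2^B(n/\varepsilon)^{O(n)}$. Encoding and decoding take polynomial time.*

*Proof.* Let $\lambda=\lceil\log n\rceil$. For $0\le l\le\lambda$ and all vertices $p,q$ of $G\times K_2$ that are joined by a walk with at most $2^l$ edges, we define an affine function $d^l_{pq}$ of $x$. Put $d^0_{pp}=0$, and let $d^0_{pq}$ be the edge weight if $p$ and $q$ are adjacent. Put

$$d^{l+1}_{pq}=d^l_{pv}+d^l_{vq},$$

where $v$ is the first vertex that minimizes the value of this sum at $z$. Only vertices for which both terms are defined are considered. Each $d^l_{pq}$ is the weight of a $p$-$q$-walk with at most $2^l\le 2n$ edges.

Let $\mathcal D_l$ list the coordinate functions and all $O(n^4)$ differences

$$(d^l_{pv}+d^l_{vq})-(d^l_{pv'}+d^l_{v'q}).$$

Let $\mathcal D$ list the members of $\mathcal D_0,\dots,\mathcal D_{\lambda-1}$, the functions $w_{ij}$, and those functions $d^\lambda_{(i,0)(i,1)}-1$ that are defined. The code of $z$ consists of the $\lambda+1$ strings that Lemma 3.1 provides for the lists $\mathcal D_0,\dots,\mathcal D_{\lambda-1},\mathcal D$. It has the claimed length.

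The decoder knows the functions $d^0_{pq}$. Once it knows the functions $d^l_{pq}$, it can form $\mathcal D_l$ and decode the corresponding string. Since $\varepsilon<1$, this reveals the sign at $z$ of every member of $\mathcal D_l$, and hence the functions $d^{l+1}_{pq}$. In the end it forms $\mathcal D$ and decodes the last string to obtain $z'$.

Call an affine function *controlled* if it is a sum of members of $\mathcal D$ that are nonnegative at $z$. Controlled functions satisfy (5), and the slacks of (1) and (2) are controlled.

We claim that $w_W-d^l_{pq}$ is controlled whenever $w_W$ is the weight of a $p$-$q$-walk $W$ with at most $2^l$ edges. For $l=0$ this function is zero. For $l\ge1$, split $W$ at a vertex $v$ into walks $W_1,W_2$ with at most $2^{l-1}$ edges each. Then

$$w_W-d^l_{pq}=(w_{W_1}-d^{l-1}_{pv})+(w_{W_2}-d^{l-1}_{vq})+(d^{l-1}_{pv}+d^{l-1}_{vq}-d^l_{pq}).$$

The first two terms are controlled by induction. The last belongs to $\mathcal D_{l-1}$ and is nonnegative at $z$. This proves the claim.

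An odd cycle through $i$ gives a walk $W$ from $p=(i,0)$ to $q=(i,1)$ with at most $2^\lambda$ edges. Twice the slack of its inequality is $(w_W-d^\lambda_{pq})+(d^\lambda_{pq}-1)$. This is controlled, because $d^\lambda_{pq}(z)\ge1$. $\square$

**Remark 3.3.** *If $z$ is a vertex, then (5) forces $z'=z$. Hence $P^{OC}(G)$ has at most $2^{O(n\log^2n)}$ vertices.*

## 4. A routine with small memory

In this section $P=P^{OC}(G)$. As in the in-out method of Ben-Ameur and Neto [2], the routine keeps an interior point $z$ and moves it towards the LP optimum. We choose the cuts so that every move improves either the unknown objective or a barrier function by a definite amount. The analysis uses a potential in the style of Karmarkar [11].

### 4.1. Cuts from the extended formulation

Substitute $g_{ii}=0$ in (4), collect the remaining variables $f,g$ in a vector $u$, and restrict all entries of $u$ to $[-1,2]$. Together with (1), this gives a polytope

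$$Q=\{(x,u): q_j(x,u)\ge0\ \ \forall j\in[N]\}.$$

It still projects onto $P$. Indeed, for $x\in P$ we may take for $f_{ij}$ and $g_{ij}$ the minimum of 1 and the weight of a shortest odd, respectively even, $i$-$j$-walk.

Let $z_0=(\frac14,\dots,\frac14)$. Take for $f_{ij}$ and $g_{ij}$ the value $\frac25\min\{3,\nu\}$, where $\nu$ is the least number of edges of an odd, respectively even, $i$-$j$-walk. This lifts $z_0$ to a point with $q_j\ge\frac1{10}$ for all $j$. So $Q$ is full-dimensional, and its interior projects onto the interior of $P$. On these interiors define

$$\Phi(x,u)=-\sum_{j=1}^N\ln q_j(x,u),\qquad F(x)=\min_u\Phi(x,u).$$

**Remark 4.1.** *We have $N=O(mn)$ and $q_j\le4$ on $Q$. Thus $F\ge-N\ln4$ and $F(z_0)\le N\ln10$.*

Fix $\theta=1/(16N)$ and $\varepsilon=\theta/(640N)$. We will use

$$-\ln(1+\xi)\le-\xi+\xi^2\qquad\text{for }|\xi|\le\tfrac12. \tag{6}$$

Given a rational interior point $z$ of $P$, compute a rational $u$ with $\Phi(z,u)\le F(z)+\varepsilon$. This is the approximation of the analytic center of a rational polytope, which takes polynomial time, see [14, Section 4.2]. Define matrices $A$ and $D$ by

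$$\frac{q_j(z+h,u+v)}{q_j(z,u)}=1+(Ah+Dv)_j .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of the range of $D$, and put

$$r(h)=\Pi Ah,\qquad \rho(h)=2\cdot\mathbf 1^Tr(h)+4N.$$

For every $h$ there is a vector $v(h)$ with $r(h)=Ah+Dv(h)$.

**Lemma 4.2.** *One can compute in polynomial time a set $\mathcal C(z)$ of at most $2Nn$ odd cycles such that*

$$|r_j(h)|\le\rho(h)\qquad\forall j\in[N] \tag{7}$$

*holds whenever $z+h\in P_{\mathcal C(z)}$.*

*Proof.* The vector $p=\mathbf 1-\Pi\mathbf 1$ has the form $Dv$ and satisfies $\mathbf 1^Tp=\|p\|_2^2$. If $p\ne0$, then by (6) adding $v/(4\|p\|_2)$ to $u$ decreases $\Phi$ by at least $\|p\|_2/4-1/16$. The decrease is at most $\varepsilon\le1/16$, so $\|p\|_2\le\frac12$. Hence all entries of $\Pi\mathbf 1$ lie in $[\frac12,\frac32]$.

Now let $z+h\in P$, choose $v$ with $(z+h,u+v)\in Q$, and put $r'=Ah+Dv$. Then $r'\ge-\mathbf 1$ and $r(h)=\Pi r'$. Distinguishing the sign of $r'_j$, we get $(\Pi\mathbf 1)_jr'_j\ge\frac12|r'_j|-2$ for every $j$. Therefore

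$$\mathbf 1^Tr(h)=(\Pi\mathbf 1)^Tr'\ge\tfrac12\|r'\|_1-2N,$$

and so $|r_j(h)|\le\|r'\|_2\le\|r'\|_1\le\rho(h)$.

Thus (7) is a system of $2N$ linear inequalities that are valid for $P$. By LP duality, each of them follows from at most $n$ of the inequalities (1)–(3). These can be found in polynomial time, since a separation algorithm for (1)–(3) yields a basic optimal dual solution in terms of these inequalities [9, Lemma 6.5.15]. Let $\mathcal C(z)$ consist of the odd cycles that occur. $\square$

We compute $u$ and $\mathcal C(z)$ by fixed deterministic algorithms. They can therefore be recovered from $z$ in each call and need not be stored.

### 4.2. The routine

The state is a code of an interior point $z$ of $P$, with a reserved initial state for $z_0$. On input $\bar x$, the routine does one of two things.

1. If $\bar x$ violates the inequality of a cycle in $\mathcal C(z)$, it returns one such cycle and keeps its state.
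2. Otherwise it performs an *update*. It puts $h=\bar x-z$ and chooses the integer power $\eta$ of 2 with
$$\theta/2<\eta\cdot\max\{\rho(h),8N\}\le\theta .$$
It stores the code of $z^+=z+\eta h$ from Theorem 3.2, so the decoded point $z'$ replaces $z$. It then returns any odd cycle whose inequality is violated by $\bar x$.

**Theorem 4.3.** *For every graph $G$, the above is a deterministic polynomial time $(1,s)$-routine with $s=O(n\log^2n)$. With this routine, the cut loop with lexicographic tie-breaking stops after $O(m^3n^6\log n)$ rounds for every $c\in\mathbb R^n$.*

*Proof.* We first ignore the limit on the length of the state.

For the analysis we replace $c$ by an objective of bounded size, in the spirit of Frank and Tardos [8]. Let $X$ be the finite set of all vertices of all polytopes $P_{\mathcal C}$, ordered lexicographically by $(c^Tx,x_1,\dots,x_n)$. Let $x^*$ be the largest vertex of $P$. Every point passed to the routine belongs to $X$ and is larger than $x^*$. Consider the system

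$$\tilde c^T(x-x^*)\ge1\ \text{ for all } x\in X \text{ larger than } x^*,\qquad \tilde c^T(x-x^*)\le0\ \text{ for all other }x\in X.$$

It is solved by a positive multiple of $c+(\delta,\delta^2,\dots,\delta^n)$ for small $\delta>0$. After clearing denominators, its coefficients are integers of absolute value at most $(n!)^2$. By Cramer's rule it has a solution with $\|\tilde c\|_\infty\le (n!)^{2n+1}$. Put

$$\gamma(x)=1+\tilde c^T(x^*-x),\qquad \Psi(x)=F(x)+\theta^{-1}\ln\gamma(x).$$

Then $\gamma\ge1$ on $P$, and $\gamma(\bar x)\le0$ for every input $\bar x$ of the routine. By Remark 4.1,

$$\Psi\ge-N\ln4,\qquad\Psi(z_0)=O(Nn^2\log n). \tag{8}$$

Consider an update, and write $r=r(h)$ and $\rho=\rho(h)$. Since $\bar x\in P_{\mathcal C(z)}$, Lemma 4.2 gives $\rho\ge0$ and $|\eta r_j|\le\theta$ for all $j$. Hence $(z^+,u+\eta v(h))$ is interior to $Q$, and $z^+$ is interior to $P$. From (6) and $N\theta^2=\theta/16$ we get

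$$F(z^+)\le F(z)+\varepsilon-\eta\,\mathbf 1^Tr+\theta/16 .$$

Since $\gamma$ is affine, we also have $\gamma(z^+)\le(1-\eta)\gamma(z)$.

If $\rho\ge8N$, then $\mathbf 1^Tr=\rho/2-2N\ge\rho/4$, so $\eta\,\mathbf 1^Tr\ge\theta/8$. If $\rho<8N$, then $\theta^2<\eta\le2\theta^2$. In that case $-\eta\,\mathbf 1^Tr\le2N\eta\le\theta/4$, while $\theta^{-1}\ln\gamma$ decreases by at least $\theta$. In both cases

$$\Psi(z^+)\le\Psi(z)+\varepsilon-\theta/16 .$$

Next we account for the coding error. By (5), the point $z'$ is interior to $P$, and the points

$$p=\frac{z'-(1-\varepsilon)z^+}{\varepsilon},\qquad p'=\frac{(1+\varepsilon)z^+-z'}{\varepsilon}$$

lie in $P$. Combining an optimal lift of $z^+$ with any lift of $p$, with coefficients $1-\varepsilon$ and $\varepsilon$, shows that

$$F(z')\le F(z^+)-N\ln(1-\varepsilon)\le F(z^+)+2N\varepsilon .$$

From $\gamma(p')\ge0$ we get $\gamma(z')\le(1+\varepsilon)\gamma(z^+)$. Altogether,

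$$\Psi(z')\le\Psi(z)-\theta/16+19N\varepsilon\le\Psi(z)-\theta/32 .$$

By (8) there are $O(N^2n^2\log n)$ updates. While $z$ is unchanged, each cycle of $\mathcal C(z)$ is returned at most once. So the loop has $O(N^3n^3\log n)$ rounds.

It remains to bound the denominators. Throughout the run $\Phi(z,u)\le\Psi(z_0)+\varepsilon$. Since all $q_j$ are at most 4, every $\ln(1/q_j(z,u))$ is bounded from above by a fixed polynomial in $n$. As $|(Ah)_j|\le2/q_j(z,u)$ and $\rho\le2\sqrt N\|Ah\|_2+4N$, the same holds for $\log(1/\eta)$. The denominator of $\bar x$ is at most $n!$. By Theorem 3.2, each update therefore increases the logarithm of the denominator of $z$ by at most a fixed polynomial in $n$.

There are polynomially many updates, so Theorem 3.2 is always applied with $B=n^{O(1)}$ and $1/\varepsilon=n^{O(1)}$. All codes thus have $O(n\log^2n)$ bits, and all calls take polynomial time. On states and inputs that never occur in a run, the routine may return any violated cycle and keep its state. $\square$

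## 5. A lower bound on the memory

We now hide an odd cycle in the objective. The loop cannot stop before the routine returns this cycle, and an LP optimum reveals only some of its pieces. When a new piece appears, the earlier ones tend to disappear, so a routine that cannot remember them has to find them again. This gives a doubling recursion as in the construction of Klee and Minty [12].

### 5.1. The graphs

For integers $k\ge2$ and $L\ge1$, the graph $G_{k,L}$ has *terminals* $v_0,\dots,v_k$ and the edge $v_0v_k$. For each $i\in[k]$ it has a *block* consisting of a *hub* $h_i$ and 108 disjoint *lanes*. A lane of block $i$ is built as follows.

- It has *junctions* $j_1,\dots,j_{L-1}$. We put $j_0=v_{i-1}$ and $j_L=v_i$, but do not count terminals as part of the lane.
- For each $b\in[L]$ it has two *options*, both adjacent to $j_{b-1}$ and $j_b$.
- Each option has its own *connector*, which is adjacent to that option and to $h_i$.

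Put $\operatorname{sg}(v)=1$ for options and hubs, and $\operatorname{sg}(v)=-1$ for all other vertices. Every edge except $v_0v_k$ joins vertices of opposite signs. Hence every odd cycle consists of $v_0v_k$ and, for each $i$, a path from $v_{i-1}$ to $v_i$ through block $i$. We call this path its *$i$-th passage*.

**Remark 5.1.** *The graph $G_{k,L}$ has $n\le540kL$ vertices and at most $2n$ edges. Deleting $v_0$ makes it bipartite, so it is $t$-perfect by a theorem of Fonlupt and Uhry [7].*

A *key* $\sigma_i$ for block $i$ is a choice of a lane and of one option from each of its $L$ pairs. It defines a path from $v_{i-1}$ to $v_i$. Keys $\sigma=(\sigma_1,\dots,\sigma_k)$ thus define an odd cycle $C_\sigma$.

Let $S_0$ consist of the vertices of $C_\sigma$ and the connectors of its options. For $i\in[k]$, let $S_i$ consist of the remaining vertices of block $i$. Each of $S_0,\dots,S_k$ induces a connected subgraph. For $i\ge1$ we have $h_i\in S_i$, and every edge leaving $S_i$ joins a positive vertex of $S_i$ to a vertex of $S_0$.

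For an odd cycle $C$ define

$$e_i(C)=\sum_{v\in C\cap S_i}\operatorname{sg}(v).$$

A maximal subpath of $C$ inside $S_i$ alternates in sign and has positive ends. So $e_i(C)\in\{0,\dots,n\}$ is the number of these subpaths. It depends on no key other than $\sigma_i$.

**Lemma 5.2.** *We have $e_i(C)=0$ if and only if the $i$-th passage of $C$ is the path of $\sigma_i$. For fixed $C$ and a uniformly random key $\sigma_i$,*

$$\Pr[e_i(C)=0]\le\frac{2^{-L}}{108},\qquad\Pr[e_i(C)\ne1]\le\frac{2}{108}.$$

*Proof.* A connector in $S_0$ has only one neighbor in $S_0$. So the path of $\sigma_i$ is the only passage that avoids $S_i$. This gives the first statement and the first bound.

A passage can change lanes only at the hub, so it meets at most two lanes. If it misses the lane of $\sigma_i$, all its inner vertices lie in $S_i$, and $e_i(C)=1$. $\square$

### 5.2. The objective and its LP optima

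Substitute $y=\mathbf 1-2x$. Then (1)–(3) become

$$y_v\le1,\qquad y_v+y_{v'}\ge0,\qquad \sum_{v\in C}y_v\ge1,$$

and maximizing $c^Tx$ means minimizing $c^Ty$.

Let $\delta(y)$ be the sum of $y_v+y_{v'}$ over all edges $vv'$ with both ends in the same one of the sets $S_0,\dots,S_k$. With $\beta=n+1$, define $c_\sigma$ by

$$c_\sigma^Ty=\beta^{k+1}\delta(y)+\sum_{i=1}^k\beta^iy_{h_i}.$$

Its entries are positive integers with $O(k\log n)$ bits.

For $t\in[0,1]^k$, let $y^t$ be zero on $S_0$ and equal to $\operatorname{sg}(v)t_i$ at $v\in S_i$. This point satisfies (1) and (2), and its sum over an odd cycle $C$ is $\sum_ie_i(C)t_i$. In particular, it violates the inequality of $C_\sigma$. If $t_i=0$, then $y^t$ does not depend on $\sigma_i$.

The *level* of an odd cycle $C\ne C_\sigma$ is the least $i$ with $e_i(C)>0$.

**Lemma 5.3.** *Let $\mathcal C$ be a set of odd cycles with $C_\sigma\notin\mathcal C$. Define $t_k,\dots,t_1$ in this order by*

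$$t_i=\max\left(\{0\}\cup\left\{\frac{1-\sum_{l>i}e_l(C)t_l}{e_i(C)}: C\in\mathcal C\text{ has level }i\right\}\right). \tag{9}$$

*Then $y^t$ is the unique optimum for $c_\sigma$ over $P_{\mathcal C}$.*

*Proof.* By (9), we have $t\in[0,1]^k$ and $y^t$ is feasible. Moreover $\delta(y^t)=0$.

Let $y$ be any feasible point, and put $\delta=\delta(y)\ge0$ and $\tau_i=y_{h_i}$. Alternating sums of the nonnegative terms $y_v+y_{v'}$ along paths in $S_i$ give

$$|y_v-\operatorname{sg}(v)\tau_i|\le\delta\qquad\forall v\in S_i,\ i\in[k].$$

Every $v\in S_0$ lies on an odd closed walk in $S_0$ that uses each edge at most twice. The alternating sum along this walk is $2y_v$, so $|y_v|\le\delta$. It follows that $\sum_le_l(C)\tau_l\ge1-n\delta$ for all $C\in\mathcal C$. Also $\tau_i\ge-\delta$, because $h_i$ has a neighbor in $S_0$.

If $t_i=0$, let $b^i$ be the $i$-th unit vector. Otherwise let $b^i=(e_1(C),\dots,e_k(C))$ for a cycle $C$ attaining the maximum in (9). In both cases

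$$(b^i)^T(\tau-t)\ge-n\delta .$$

We have $b^i_l=0$ for $l<i$, $b^i_i\ge1$, and $0\le b^i_l\le n$. Solve the triangular system $\sum_i\pi_ib^i=(\beta,\dots,\beta^k)$. Since $n\sum_{i<l}\beta^i<\beta^l$, induction on $l$ gives $0<\pi_l\le\beta^l$. Hence

$$c_\sigma^T(y-y^t)=\beta^{k+1}\delta+\sum_i\pi_i\,(b^i)^T(\tau-t)\ge\Big(\beta^{k+1}-n\sum_{i=1}^k\beta^i\Big)\delta\ge0 .$$

Equality forces $\delta=0$ and then $(b^i)^T(\tau-t)=0$ for all $i$. This means $\tau=t$ and $y=y^t$. $\square$

### 5.3. Counting rounds

Fix a $(K,s)$-routine for $G_{k,L}$. For $0\le i\le k$, a set $H\subseteq\{i+1,\dots,k\}$ and a state $\mu$, we define an auxiliary run $\mathcal A(i,H,\mu)$. It starts in state $\mu$ with $\mathcal C=\emptyset$ and repeats the following step.

> Put $t_l=1$ for $l\in H$ and $t_l=0$ for all other $l>i$. Compute $t_i,\dots,t_1$ by (9). Call the routine at the point given by $y^t$, and add the returned cycles to $\mathcal C$.

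The run stops after the first call that returns a *closing* cycle, which is a cycle $C$ with $e_l(C)=0$ for all $l\in H\cup[i]$. Until then $y^t$ satisfies the inequalities of all cycles in $\mathcal C$, so every call returns a new cycle and the run is finite. Let $T(i,H,\mu)\ge1$ be its number of calls.

The run $\mathcal A(i,H,\mu)$ depends only on the keys $\sigma_l$ with $l\in H\cup[i]$. By Lemma 5.3, the cut loop for $c_\sigma$ begins with the run $\mathcal A(k,\emptyset,\mu_0)$.

For $i\ge1$, call the triple $(i,H,\mu)$ *good* if every cycle returned in $\mathcal A(i-1,H,\mu)$ has $e_i\ge1$ and some closing cycle returned in that run has $e_i=1$.

**Lemma 5.4.** *For $i\ge1$ we have $T(i,H,\mu)\ge T(i-1,H,\mu)$. If $(i,H,\mu)$ is good and $\mu'$ is the final state of $\mathcal A(i-1,H,\mu)$, then*

$$T(i,H,\mu)=T(i-1,H,\mu)+T(i-1,H\cup\{i\},\mu').$$

*Proof.* A cycle of level $i$ that is not closing for $\mathcal A(i-1,H,\mu)$ has $e_l\ge1$ for some $l\in H$, so its term in (9) is at most 0. Hence $\mathcal A(i,H,\mu)$ has $t_i=0$ and agrees with $\mathcal A(i-1,H,\mu)$ until the latter stops. It cannot stop earlier, since its closing cycles are closing for both runs.

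Now let the triple be good. Then no cycle returned so far is closing for $\mathcal A(i,H,\mu)$. One of them has level $i$ and contributes the term 1 to (9), so $t_i=1$ from now on. All cycles returned so far have $e_i\ge1$, so their terms in the formulas for $t_{i-1},\dots,t_1$ are at most 0 from now on. The rest of the run is therefore exactly $\mathcal A(i-1,H\cup\{i\},\mu')$. $\square$

**Theorem 5.5.** *Let $s\ge0$ and $K,d\ge1$ be integers, and put*

$$R=(s+2)^d,\qquad k=2d(s+2),\qquad L=\lceil\log(KR)\rceil.$$

*For every $(K,s)$-routine for $G_{k,L}$ and all but a fraction $2^{-k/2}$ of the choices of $\sigma$, the cut loop for $c_\sigma$ takes at least $R$ rounds. The LP optimum is unique in each of these $R$ rounds.*

*Proof.* Choose the keys independently and uniformly. Call a triple $(i,H,\mu)$ with $i\ge1$ *bad* if it is not good and $T(i-1,H,\mu)\le R$. For a fixed triple, this event depends only on the keys with index in $H\cup[i]$.

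Once the keys with index in $H\cup[i-1]$ are fixed, so is the run $\mathcal A(i-1,H,\mu)$. If it has at most $R$ calls, it returns at most $KR\le2^L$ cycles. Apply the first bound of Lemma 5.2 to all of them and the second bound to one closing cycle. This gives

$$\Pr\big[(i,H,\mu)\text{ is bad}\ \big|\ \sigma_l,\ l\ne i\big]\le\frac{3}{108}=\frac1{36}. \tag{10}$$

Suppose that $T(k,\emptyset,\mu_0)<R$. Build a tree with root $(k,\emptyset,\mu_0)$ as follows. Every node $(i,H,\mu)$ with $i\ge1$ has the child $(i-1,H,\mu)$. A good node also has the child $(i-1,H\cup\{i\},\mu')$ from Lemma 5.4, and we call a move to this child a *turn*. By Lemma 5.4, the tree has fewer than $R$ leaves and every node has $T<R$. Thus every inner node is either good or bad.

We claim that some path from the root to a leaf has at most $d$ turns and at least $k/2$ bad nodes. Otherwise every such path with at most $d$ turns has at least $k/2$ good nodes. For each $d$-element set $Y\subseteq[k/2]$, descend from the root and turn at the $j$-th good node exactly if $j\in Y$. Distinct sets lead to distinct leaves. So there are at least $\binom{k/2}{d}\ge(s+2)^d=R$ leaves, a contradiction.

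For a path as in the claim, record the set $I$ of first components of its bad nodes and the set $J$ of first components of the nodes at which it turns. Also record the state $\mu_j$ reached by the turn at each $j\in J$. The sets $I$ and $J$ are disjoint, with $|I|\ge k/2$ and $|J|\le d$. There are at most $3^k2^{sd}$ possible records.

A record determines the node of the path for each $i\in I$. Its second component is $H_i=\{j\in J:j>i\}$. Its state is $\mu_{\min H_i}$, or $\mu_0$ if $H_i$ is empty.

Fix a record. Expose the keys with index in $J$ first, and then the others in increasing order of index. For $i\in I$, whether the recorded triple is bad is decided when $\sigma_i$ is exposed. By (10), all these triples are bad with probability at most $36^{-k/2}=6^{-k}$. Summing over the records gives

$$\Pr[T(k,\emptyset,\mu_0)<R]\le3^k\,2^{sd}\,6^{-k}=2^{sd-k}\le2^{-k/2}.$$

Uniqueness of the optima follows from Lemma 5.3. $\square$

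Randomization does not help. The loop never passes the same point to the routine twice, so fresh random bits can be drawn in advance for each of the finitely many vertices of the polytopes $P_{\mathcal C}$. A randomized routine is then a mixture of deterministic ones. By averaging, there is a $\sigma$ for which it takes at least $R$ rounds with probability at least $1-2^{-k/2}$.

### 5.4. Comparison

To compare Theorem 5.5 with Theorem 4.3, we express it in terms of the number of vertices.

**Corollary 5.6.** *Fix an integer $a\ge1$ and a real $0<\alpha\le1$. There is a constant $\kappa>0$ such that, for all large $n$, each of the following holds for some $t$-perfect graph with at most $n$ vertices and $2n$ edges.*

1. *Every $(K,s)$-routine with $K\le n^a$ and $s\le\kappa n/\log n$ takes more than $n^a$ rounds for some positive integer objective.*
2. *Every $(K,s)$-routine with $K\le2^{n^{\alpha/2}}$ and $s\le n^{1-\alpha}$ takes $2^{\Omega(n^{\alpha/2})}$ rounds for some positive integer objective.*

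*Proof.* We may take $K$ and $s$ to be the largest integers allowed. The graph in Theorem 5.5 has at most $1080\,d(s+2)L$ vertices.

For the first statement put $d=2a$. For large $n$ we have $\sqrt n<s+2\le n$, so $R>n^a$ and $L\le3a\log n+1$. The number of vertices is at most $n$ if $\kappa$ is small enough.

For the second statement put $d=\lfloor10^{-4}n^{\alpha/2}/\log(s+2)\rfloor$. Then $s+2\le3n^{1-\alpha}$ and $L\le3n^{\alpha/2}$, so there are at most $n$ vertices. Moreover $\log R=d\log(s+2)=\Omega(n^{\alpha/2})$. $\square$

The lower bound allows unlimited running time, random choices, many cuts per round and cuts that are not violated. Since the optima are unique, it also holds for every way of breaking LP ties. The upper bound uses a deterministic polynomial time routine that returns one violated cut per round.

## 6. Conclusion

Consider the cut loop with lexicographic tie-breaking and polynomially many odd cycle inequalities per round. For it to stop after polynomially many rounds on all weighted graphs, a routine that does not see the objective needs $\Omega(n/\log n)$ bits of memory, and $O(n\log^2n)$ bits suffice. The shortest path structure of the odd cycle inequalities enters the upper bound twice: the extended formulation supplies the barrier, and the halving of walks supplies the short code.

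A factor of $\log^3n$ remains between the two bounds, and the round bound of Theorem 4.3 is far from practical. The lower bound uses large vertex weights and says nothing about one fixed objective, such as the cardinality of a stable set. It also does not cover routines that can read the cuts already in the linear program.
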